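\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf\em #1:}}

\begin{document}

\title{Private Empirical Risk Minimization Without a Mirror Map:\\
A Short Proof of the Gaussian Width Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
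\maketitle

\begin{abstract}
The main theorem of Talwar, Thakurta and Zhang~\cite{TTZ} says that an average of $n$ Lipschitz convex losses can be privately minimized over a convex set $\C$ with error $\tilde O(G_\C/n)$, where $G_\C$ is the Gaussian width of $\C$. Their proof analyzes noisy mirror descent, and needs a strongly convex function suited to $\C$. We give a proof whose utility analysis consists of Jensen's inequality and a telescoping sum. It uses no strong convexity, Bregman divergence, dual norm or concentration inequality, and it is the same for every $\C$. The resulting error under $(\eps,\delta)$-differential privacy, for $L$-Lipschitz losses, is at most $4LG_\C\sqrt{\eps+\log(1/\delta)}/(\eps n)$. This recovers the original bound in both its informal and its precise form, and removes logarithmic factors from its applications.
\end{abstract}

\section{Introduction}

Empirical Risk Minimization (ERM) fits a model by minimizing its average loss on a data set. If the data are sensitive and the model must be differentially private, some accuracy is lost. Over the unit ball of $\R^p$, with $1$-Lipschitz losses and $n$ records, the error is roughly $\sqrt p/(\eps n)$~\cite{BST}. Talwar, Thakurta and Zhang~\cite{TTZ} discovered that smaller constraint sets allow smaller error, with the Gaussian width taking the place of $\sqrt p$. This paper gives a simpler proof of their theorem.

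\mypar{Problem definition} Let $\C\subseteq\R^p$ be nonempty, compact and convex. Each record $d$ defines a loss $\LL(\cdot;d):\C\to\R$ that is convex and $L$-Lipschitz in the $\ell_2$ norm. It need not be differentiable. For a data set $D=(d_1,\dots,d_n)$, put $\LL(\theta;D)=\frac1n\sum_i\LL(\theta;d_i)$. The \emph{risk} of a randomized algorithm $\A$ with values in $\C$, and the \emph{Gaussian width} of $\C$, are
\[
R(\A)=\sup_D\Big(\E\,\LL(\A(D);D)-\min_{\theta\in\C}\LL(\theta;D)\Big),
\qquad
G_\C=\E\max_{\theta\in\C}\ip{Z}{\theta}.
\]
Throughout, $Z\sim\N(0,I_p)$, logarithms are natural, and $\ltwo{\C}=\max_{\theta\in\C}\ltwo\theta$.

\begin{thm}[Main theorem]\label{thm:main}
For every $\eps>0$ and $\delta\in(0,1)$, some $(\eps,\delta)$-differentially private algorithm $\A$ has
\[
R(\A)\le\frac{4LG_\C\sqrt{\eps+\log(1/\delta)}}{\eps n}.
\]
Here $G_\C\le\ltwo\C\sqrt p$ always, and $G_\C\le\ltwo\C\sqrt{2\log k}$ when $\C$ is a polytope with $k$ vertices.
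\end{thm}

For $n/\delta\ge2$ and $\eps=O(\log^2(n/\delta))$, which includes the usual range $\eps=O(1)$, we obtain
\begin{equation}\label{eq:ttz}
R(\A)=O\!\left(\frac{LG_\C\log(n/\delta)}{\eps n}\right).
\end{equation}
This is Theorem~1.1 of~\cite{TTZ}. That statement leaves the range of $\eps$ implicit, and Remark~\ref{rem:eps} shows that it can fail outside the range just given.

In~\cite{TTZ}, \eqref{eq:ttz} is called an informal version. The precise bound, their Theorem~3.2, involves an auxiliary symmetric body $\Q$ and a mirror map $\Psi$ that is strongly convex in the norm of $\Q$. Its proof has three parts. The first is the Bregman divergence analysis of mirror descent. The second uses Gaussian concentration to bound the second moment of the dual norm of the noise. The third, repeated for each family of sets, finds a good pair $(\Q,\Psi)$ by appealing to strong convexity theorems for vector and matrix norms. Citing a textbook regret bound shortens the first part but leaves the other two.

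We avoid all three by changing the algorithm. Our potential is the support function of $\C$, smoothed by a Gaussian whose variance decreases to zero during the run. Its initial value is a multiple of $G_\C$ by definition. Each round uses up a fixed amount of variance: $\sigma^2$ for privacy noise of variance $\sigma^2$, and $2\pi L^2$ for the gradient. The first charge is an identity, and the second is Jensen's inequality.

Section~\ref{sec:method} contains the proof. Section~\ref{sec:inst} deduces the precise bound of~\cite{TTZ} for every pair $(\Q,\Psi)$, along with the entries of Table~\ref{tab}. The simplification is in the analysis, and we claim no gain in running time. We do not treat the separate results of~\cite{TTZ} on strongly convex losses, Frank--Wolfe and the LASSO.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Constraint set & Mirror descent~\cite{TTZ} & This work\\
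\hline\hline
General $\C$ & $\sqrt{(G_\Q^2+\ltwo\Q^2)\max_\C\Psi}$ & $G_\C$\\
\hline
$\ltwo\C\le1$ & $\sqrt p$ & $\sqrt p$\\
\hline
$\ltwo\C\le1$, with $k$ vertices & $\log k$ & $\sqrt{\log k}$\\
\hline
Grouped $\ell_1$ ball, blocks of size $k\le p/2$ & $\sqrt k\,\log(p/k)$ & $\sqrt k+\sqrt{\log(p/k)}$\\
\hline
Nuclear norm ball in $\R^{m\times m}$ & $\sqrt{m\log m}$ & $\sqrt m$\\
\hline
\end{tabular}
\caption{Risk bounds in units of $L/(\eps n)$, up to constants. The middle column omits a factor $\log(n/\delta)$, and the last omits a factor $\sqrt{\eps+\log(1/\delta)}$.}
\label{tab}
\end{table}

\subsection{Related work}

\mypar{Gaussian width in private optimization} Like~\cite{BST,TTZ}, we obtain privacy by adding Gaussian noise to gradients. Objective perturbation also has a short width-based analysis~\cite[Section~4]{TTZ}, but it requires twice differentiable losses and pays for their smoothness. Later work includes an accelerated method~\cite{WYX} and population risk bounds~\cite{SZW}, both for smooth losses. We know of no earlier proof of~\eqref{eq:ttz} for nonsmooth losses and arbitrary $\C$ that is free of a factor depending on a mirror map.

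\mypar{Perturbed leaders and random playout} Our algorithm and potential come from online learning. The algorithm is a form of Follow the Perturbed Leader~\cite{Hannan,KV}. The closest antecedent of the proof is the \emph{random playout} method of Rakhlin, Shamir and Sridharan~\cite{RSS}, whose roots go back to Cover~\cite{Cover}. It replaces the remaining moves of an adversary by random moves that dominate them, and Claim~\ref{cl:step} is a domination statement of this kind. We prove the claim by adapting the classical Jensen argument that compares Rademacher and Gaussian averages~\cite[Chapter~4]{LT}.

Abernethy, Lee, Sinha and Tewari~\cite{ALST} study the Gaussian-smoothed support function and the expected perturbed leader, using bounds on the Hessian. Potentials with decreasing variance appear as heat potentials in~\cite{KKW}, and in the one-dimensional work~\cite{ZR}, which allows noisy feedback. Hazan~\cite{Hazan} bounds the regret of a Gaussian perturbed leader in terms of Gaussian width. Agarwal and Singh~\cite{AS} treat privacy noise as a perturbation of the leader, for a fixed sequence of linear losses. In ERM the gradients depend on the earlier noise. Our contribution is to observe that a single Gaussian playout absorbs both the noise and these adaptive gradients, and so proves the theorem of~\cite{TTZ} directly.

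\section{Background}

\subsection{Differential Privacy}

Two data sets are \emph{neighbors} if one results from the other by replacing a single record.

\begin{defn}[\cite{DMNS,DKMMN}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private if $\Pr[\A(D)\in S]\le e^\eps\Pr[\A(D')\in S]+\delta$ whenever $D,D'$ are neighbors and $S$ is measurable.
\end{defn}

As in~\cite{TTZ}, privacy will follow from the standard composition theorem for Gaussian noise. We use the following form, which involves neither optimization nor the set $\C$.

\begin{fact}[{\cite[Lemmas 2.3 and 2.5, Proposition 1.3]{BS}}]\label{fact:dp}
Suppose $T$ queries with values in $\R^p$ are answered in turn, each with independent $\N(0,\sigma^2I_p)$ noise added. A query may depend on earlier answers. Assume that, for any fixed earlier answers, its values on neighboring data sets are within $\ell_2$ distance $\Delta$. Let $\rho=T\Delta^2/(2\sigma^2)$. Then for every $\delta\in(0,1)$, any function of the answers is $(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta)$-differentially private.
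\end{fact}

\subsection{Subgradients, Support Functions, and Gaussian Width}

\mypar{Subgradients} Each loss extends to a convex $L$-Lipschitz function on $\R^p$, namely $\theta\mapsto\min_{u\in\C}\{\LL(u;d)+L\ltwo{\theta-u}\}$. Let $\nabla\LL(\theta;d)$ be the least-norm subgradient of this extension, so $\ltwo{\nabla\LL(\theta;d)}\le L$.

\mypar{Smoothed support function} Let $v(y)$ be the maximizer of $\ip y\theta$ over $\theta\in\C$, with ties broken by least norm. For a variance $s\ge0$, define
\[
h_s(y)=\E\max_{\theta\in\C}\ip{y+\sqrt s\,Z}{\theta},
\qquad
v_s(y)=\E\,v(y+\sqrt s\,Z)\in\C.
\]
The function $h_s$ is an average of maxima of affine functions, so it is convex. It is Lipschitz because $\C$ is bounded, so all expectations below are finite. For all $x,y\in\R^p$ and $r,s\ge0$,
\begin{align}
h_s(0)&=\sqrt s\,G_\C,\label{eq:width}\\
\E\,h_s(y+\sqrt r\,Z)&=h_{s+r}(y),\label{eq:add}\\
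h_s(y+x)&\ge h_s(y)+\ip{x}{v_s(y)}.\label{eq:sub}
\end{align}
Equation~\eqref{eq:width} is the definition of $G_\C$, and \eqref{eq:add} holds because the variances of independent Gaussians add. For~\eqref{eq:sub}, take $\theta=v(y+\sqrt s\,Z)$ in the maximum that defines $h_s(y+x)$.

\section{The Private Perturbed Leader and the Geometry of $\C$}

\subsection{Private Perturbed Leader Method}\label{sec:method}

Algorithm~\ref{alg} keeps the negated sum $y_t$ of the noisy gradients. Its next iterate is the expected maximizer over $\C$ of a Gaussian perturbation of that direction.

\begin{algorithm}[htb]
\caption{$\A_{\sf Noise-PL}$: Differentially Private Perturbed Leader}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data set $D$, loss $\LL$ with Lipschitz constant $L$, set $\C$, number of rounds $T$, noise variance $\sigma^2$.
\STATE $y_0\leftarrow0$ and $\tau\leftarrow\sigma^2+2\pi L^2$.
\FOR{$t=1$ to $T$}
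\STATE $\theta_t\leftarrow v_{s_t}(y_{t-1})$, where $s_t=(T-t)\tau+\sigma^2$.\label{line:leader}
\STATE $g_t\leftarrow\frac1n\sum_{i=1}^n\nabla\LL(\theta_t;d_i)$.
\STATE $y_t\leftarrow y_{t-1}-(g_t+b_t)$, with a fresh $b_t\sim\N(0,\sigma^2I_p)$.
\ENDFOR
\STATE Output $\theta^{priv}=\frac1T\sum_{t=1}^T\theta_t$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy guarantee]\label{thm:priv}
Let $\Lambda=\eps+\log(1/\delta)$. With $\sigma^2=8L^2T\Lambda/(\eps n)^2$, Algorithm~\ref{alg} satisfies $(\eps,\delta)$-differential privacy.
\end{thm}

\begin{proof}
The output is a function of the answers $g_t+b_t$. The earlier answers determine $\theta_t$, and for fixed $\theta_t$, replacing a record moves $g_t$ by at most $2L/n$. So Fact~\ref{fact:dp} applies with $\rho=\eps^2/(4\Lambda)$. Put $a=\eps/\Lambda\in(0,1)$. Then $\rho+2\sqrt{\rho\log(1/\delta)}=\eps\,(a/4+\sqrt{1-a})\le\eps$, since $\sqrt{1-a}\le1-a/2$.
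\end{proof}

\begin{thm}[Utility guarantee]\label{thm:util}
For every $T\ge1$ and $\sigma\ge0$,
\[
R(\A_{\sf Noise-PL})\le G_\C\sqrt{\frac{\sigma^2+2\pi L^2}{T}}.
\]
\end{thm}

We first show that, apart from its linear term, a step of length at most $L$ raises $h_s$ by no more than an extra variance of $2\pi L^2$ does.

\begin{claim}\label{cl:step}
If $\ltwo x\le L$, then $h_s(y+x)\le h_{s+2\pi L^2}(y)+\ip{x}{v_s(y)}$ for all $y\in\R^p$ and $s\ge0$.
\end{claim}

\begin{proof}
Let $f(w)=h_s(y+w)-h_s(y)-\ip{w}{v_s(y)}$. Then $f$ is convex, $f(0)=0$, and $f\ge0$ by~\eqref{eq:sub}. Set
\[
W=\sqrt{2\pi}\,L\,Z,\qquad \xi=\frac{\ltwo x}{L}\,\mathbf 1\{\ip xZ>0\}\in[0,1].
\]
The positive part of a standard normal variable has mean $1/\sqrt{2\pi}$, and the component of $Z$ orthogonal to $x$ is centered and independent of $\xi$. Hence $\E[\xi W]=x$. By Jensen's inequality and the three properties of $f$,
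\[
f(x)\le\E f(\xi W)\le\E[\xi f(W)]\le\E f(W)=h_{s+2\pi L^2}(y)-h_s(y).
\]
The equality uses~\eqref{eq:add} and $\E W=0$. Substituting the definition of $f(x)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
Fix $D$ and a minimizer $\theta^*\in\C$ of $\LL(\cdot;D)$. Consider the potential $\Phi_t=h_{(T-t)\tau}(y_t)$. Conditioning on $b_1,\dots,b_{t-1}$ fixes $y_{t-1}$, $\theta_t$ and $g_t$. Apply~\eqref{eq:add} to the noise $-b_t$, and then Claim~\ref{cl:step} with $x=-g_t$. Since $s_t+2\pi L^2=(T-t+1)\tau$, we get
\begin{equation}\label{eq:drop}
\E[\Phi_t\mid b_1,\dots,b_{t-1}]=h_{s_t}(y_{t-1}-g_t)\le\Phi_{t-1}-\ip{g_t}{\theta_t}.
\end{equation}
At the start, $\Phi_0=\sqrt{T\tau}\,G_\C$ by~\eqref{eq:width}. At the end, $\Phi_T=\max_{\theta\in\C}\ip{y_T}\theta\ge\ip{y_T}{\theta^*}$, so $\E\Phi_T\ge-\E\sum_t\ip{g_t}{\theta^*}$ because the noise is centered. Taking expectations in~\eqref{eq:drop} and summing over $t$ therefore gives
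\begin{equation}\label{eq:regret}
\E\sum_{t=1}^T\ip{g_t}{\theta_t-\theta^*}\le\sqrt{T\tau}\,G_\C.
\end{equation}
By convexity, $\LL(\theta^{priv};D)-\LL(\theta^*;D)\le\frac1T\sum_t\ip{g_t}{\theta_t-\theta^*}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=\lceil(\eps n)^2/\Lambda\rceil$, and $\sigma$ as in Theorem~\ref{thm:priv}. Then
\[
\frac{\sigma^2+2\pi L^2}{T}\le\frac{(8+2\pi)L^2\Lambda}{(\eps n)^2}\le\frac{16L^2\Lambda}{(\eps n)^2},
\]
and Theorem~\ref{thm:util} gives the risk bound. The two width estimates are standard. The first follows from $\E\ltwo Z\le\sqrt p$. For the second, a linear function on a polytope is maximized at a vertex, and the maximum of $k$ centered Gaussians of variance at most $\ltwo\C^2$ has mean at most $\ltwo\C\sqrt{2\log k}$.
\end{proof}

\begin{remark}[The range of $\eps$]\label{rem:eps}
No algorithm satisfies~\eqref{eq:ttz} for unrestricted $\eps$. Take $n=1$, $\delta\le1/4$, $p\ge23$ and $\eps=p/16$. Let $\C$ be the unit ball and $\LL(\theta;d)=-\ip\theta d$, with $d\in\{\pm p^{-1/2}\}^p$. Fix a record $d_0$. Hoeffding's inequality for a uniformly random $d$ shows that some $d$ has $\Pr[\ip{\A(d_0)}d\ge1/2]\le e^{-p/8}$. Privacy then gives $\Pr[\ip{\A(d)}d\ge1/2]\le e^{-p/16}+\delta\le1/2$, so $R(\A)\ge1/4$. But the right side of~\eqref{eq:ttz} is $O(\log(n/\delta)/\sqrt\eps)$ here, which tends to zero when $\eps/\log^2(n/\delta)\to\infty$.
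\end{remark}

\subsection{Instantiation to Mirror Maps and Particular Sets $\C$}\label{sec:inst}

The algorithm uses no mirror map, yet it meets the bound of~\cite[Theorem~3.2]{TTZ} for every choice of one. Let $\Q$ be a compact symmetric convex set, with Minkowski norm $\|x\|_\Q=\inf\{r\ge0:x\in r\Q\}$. A function $\Psi$ on $\C$ is $1$-strongly convex in this norm if, for all $\theta,\theta'\in\C$ and $\alpha\in[0,1]$,
\[
\Psi(\alpha\theta+(1-\alpha)\theta')\le\alpha\Psi(\theta)+(1-\alpha)\Psi(\theta')-\tfrac12\alpha(1-\alpha)\|\theta-\theta'\|_\Q^2.
\]
We normalize $\Psi\ge0$. This is implicit in a bound stated through $\max\Psi$, because adding a constant to $\Psi$ does not change mirror descent.

\begin{cor}\label{cor:md}
If $\Psi:\C\to[0,M]$ is $1$-strongly convex in $\|\cdot\|_\Q$, then $G_\C\le\sqrt{2M}\,G_\Q$. Consequently, in the parameter range of~\eqref{eq:ttz}, the algorithm of Theorem~\ref{thm:main} has
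\[
R(\A)=O\!\left(\frac{L\sqrt{(G_\Q^2+\ltwo\Q^2)\,M}\;\log(n/\delta)}{\eps n}\right).
\]
\end{cor}

\begin{proof}
Taking $\alpha=1/2$ gives $0\le M-\frac18\|\theta-\theta'\|_\Q^2$ for all $\theta,\theta'\in\C$. Thus $\C-\C\subseteq\sqrt{8M}\,\Q$, and $2G_\C=G_{\C-\C}\le\sqrt{8M}\,G_\Q$. Now apply~\eqref{eq:ttz}.
\end{proof}

For a particular set, only a width estimate is needed. The last two rows of Table~\ref{tab} come from standard ones.

\mypar{For the grouped $\ell_1$ norm} Split the coordinates into $\lceil p/k\rceil$ blocks of size at most $k$, and let $\C=\{\theta:\sum_j\ltwo{\theta^{(j)}}\le1\}$. Then $G_\C=\E\max_j\ltwo{Z^{(j)}}\le\sqrt k+\sqrt{2\log\lceil p/k\rceil}$.

\mypar{For the nuclear norm} If $\C$ is the unit nuclear norm ball in $\R^{m\times m}$, then $G_\C$ is the expected operator norm of a standard Gaussian matrix, which is at most $2\sqrt m$.

\subsection{Implementation by Linear Optimization}

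Line~\ref{line:leader} of Algorithm~\ref{alg} is a Gaussian integral. It can be replaced by sampling, so that $\C$ is accessed only through $T^2$ linear optimizations.

\begin{cor}
In round $t$, let $\hat\theta_t=\frac1T\sum_{j=1}^Tv(y_{t-1}+\sqrt{s_t}\,Z_{t,j})$, with fresh standard Gaussian vectors $Z_{t,j}$. Evaluate $g_t$ at $\hat\theta_t$, and output the average of the $\hat\theta_t$. Then Theorem~\ref{thm:priv} still holds, and the bound of Theorem~\ref{thm:util} at most doubles.
\end{cor}

\begin{proof}
The privacy proof applies for each fixed value of the $Z_{t,j}$, and the guarantee survives averaging over them. For utility, keep the notation $\theta_t=v_{s_t}(y_{t-1})$. Inequality~\eqref{eq:drop} holds when we also condition on the samples drawn through round $t$, so~\eqref{eq:regret} is unchanged.

Let $B$ be the diameter of $\C$. Given $y_{t-1}$, the point $\hat\theta_t$ is an average of $T$ independent points of $\C$ with mean $\theta_t$. Hence $\E\ip{g_t}{\hat\theta_t-\theta_t}\le L\,\E\ltwo{\hat\theta_t-\theta_t}\le LB/\sqrt T$, and the risk bound grows by at most this amount. For any $\theta,\theta'\in\C$ we have $G_\C\ge\E\max\{\ip Z\theta,\ip Z{\theta'}\}=\ltwo{\theta-\theta'}/\sqrt{2\pi}$. So $LB/\sqrt T\le G_\C\sqrt{2\pi L^2/T}$.
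\end{proof}

\end{document}
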